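# Exact reservation prices for optimal harvesting under risk aversion

Claude

*Autonomous unpublished manuscript*

**Abstract**

We solve the forest harvesting problem of Pagnoncelli and Piazza under Ornstein-Uhlenbeck prices for every spectral risk measure, a class that contains the Conditional Value-at-Risk (CVaR) and the expectation. It is optimal to cut all mature trees above a reservation price and none below it. This price does not depend on the state of the forest and is determined by a one-dimensional recursion. The sufficient condition proposed earlier is false in general, and we determine exactly when it is valid. For a positive mean price and small volatility, we find the long-horizon limit of the reservation price up to an exponentially small error. For geometric Brownian motion with a harvesting cost, we give that limit as an explicit series whenever discounting dominates risk-adjusted growth. For any law invariant coherent risk measure and stable autoregressive prices, we obtain two reservation prices, one for cutting everything and one for cutting nothing. Finally, all-or-nothing harvesting is optimal in all such models if and only if the measure is spectral.

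**Keywords** Forest management, risk aversion, spectral risk measures, reservation price, multiple stopping.

## 1 Introduction

The owner of a mature stand can sell at today's price or wait for a better one. Waiting exposes her to price risk and also delays all later rotations. Forest economists usually describe this trade-off by a reservation price, as in Brazee and Mendelsohn [1988]. The effect of risk aversion on such a threshold is studied for a single rotation in Alvarez and Koskela [2006].

Pagnoncelli and Piazza [2012], referred to below as PP, consider a forest with many age classes and a nested coherent risk criterion.¹ They solve the problem under Geometric Brownian Motion (GBM). For Ornstein-Uhlenbeck (O-U) prices they state a sufficient condition. If the risk-adjusted value of the next price is $ap+b$, with $b\ge0$, and $\delta$ is the discount factor, their Theorem 5.1 asserts that every mature tree should be cut when

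$$p\ \ge\ p^\circ:=\frac{\delta b}{1-\delta a}. \tag{1}$$

Their Theorem 6.1 extends this to other coherent measures. The policy below $p^\circ$ is left open. The risk neutral study of Piazza and Pagnoncelli [2014] also gives sufficient conditions in the O-U case, without a characterization.

For one plot and a risk neutral owner, the model is a multiple stopping problem with a refraction period; see Carmona and Touzi [2008] and Carmona and Dayanik [2008]. Leung, Yamazaki, and Zhang [2015] determine thresholds recursively for Lévy models. Christensen and Lempa [2015] find explicit solutions with infinitely many rights and exponential waiting times, and remark that their construction seems impossible for other waiting times. The closest recent work is Ano [2026a,b], which obtains a single exercise boundary for the Black-Scholes put and, under single-crossing or slope conditions, for other diffusions. These papers use a linear expectation, under which plots can be valued separately. A risk measure couples the plots.

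We make three contributions. First, we bound the marginal value of harvesting, uniformly in the state of the forest, for every law invariant coherent risk measure and every stochastically monotone price with linear growth. For spectral measures the bounds coincide and solve the problem. In the O-U case this gives a necessary and sufficient condition for harvesting (Theorem 5.1). No other law invariant coherent measure has an all-or-nothing solution in all autoregressive models (Theorem 6.2).

Second, we settle the status of (1) for spectral measures and O-U prices. If trees mature at age $n\ge2$, the condition fails to be sufficient, for all parameter values, when between $1$ and $n-1$ periods remain. At earlier dates it is sufficient exactly when the ratio of $b$ to the volatility is at least a critical value (Theorem 5.2). Theorem 6.1 gives an explicit replacement.

Third, we compute long-horizon reservation prices, although the waiting time is deterministic. We obtain exact series for multiplicative and additive random walks, and an asymptotic formula for O-U prices with small volatility (Theorems 4.1 and 5.3). We know of no earlier formulas of this kind for a deterministic refraction period.

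Sections 2 and 3 present the model and the general solution. Sections 4 and 5 treat GBM and O-U prices. Section 6 deals with measures that need not be spectral, and Section 7 concludes. Proofs are in the appendix.

¹ Theorem numbers and comments refer to the preprint of April 2012. We have not examined the journal version [Pagnoncelli and Piazza, 2017].

## 2 Model formulation

Trees mature at age $n\ge2$. They do not die, and they do not grow after maturity. The state is $X=(x_1,\dots,x_n)\in\mathbb R_+^n$, where $x_i$ is the area of age $i$ for $i<n$ and $x_n$ is the area of age at least $n$. PP split the last class in two, but only the total affects benefits and constraints.

After observing the price $p$, the owner cuts an area $c\in[0,x_n]$ and replants it. The next state is

$$\Gamma(X,c)=(c,\ x_1,\dots,x_{n-2},\ x_{n-1}+x_n-c).$$

Her benefit is $h(p)c$, where $h(p)=p-K$ and $K\ge0$ is a cost per unit area. PP take $K=0$. We call the decision $c=x_n$ *greedy*.

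Prices take values in $I=\mathbb R$ or $I=[0,\infty)$ and satisfy

$$p(t+1)=F(p(t),\omega_{t+1}), \tag{2}$$

where the $\omega_t$ are independent and uniform on $(0,1)$. We assume that $F$ is Borel and nondecreasing in each variable. We also assume that $|F(p,\omega)|\le(1+|p|)\zeta(\omega)$ for some $\zeta\in L^q=L^q(0,1)$, where $1\le q<\infty$ is fixed. GBM, the O-U process and the exponential of the O-U process all have this form.

We write $y^+=\max\{y,0\}$ and $y^-=\max\{-y,0\}$. The standard normal distribution function and density are $\Phi$ and $\varphi$.

## 3 Risk averse formulation

Throughout, $\rho:L^q\to\mathbb R$ is a law invariant risk measure on losses that is coherent in the sense of Artzner et al. [1999]. We work with gains and put $U(Y)=-\rho(-Y)$. Thus $U$ is monotone, concave and positively homogeneous, and $U(Y+y)=U(Y)+y$ for constants $y$.

### 3.1 Dynamic programming formulation

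Let $k=T-t$ be the number of periods left before the final date $T$. After a change of sign, the dynamic programming equations of PP read $W_{-1}=0$ and

$$\begin{aligned}H_k(p,X,c)&=h(p)c+\delta\,U\big[W_{k-1}(F(p,\cdot),\Gamma(X,c))\big],\\ W_k(p,X)&=\max_{0\le c\le x_n}H_k(p,X,c),\end{aligned} \tag{3}$$

with $\delta\in(0,1)$. A harvest is *optimal* if it attains the maximum.

### 3.2 Conditional risk mappings

We use the representation of Kusuoka [2001] in its $L^q$ form [Shapiro, 2013]. There is a set $\mathcal M$ of nonincreasing probability densities on $(0,1)$, bounded in the dual of $L^q$, such that

$$U(Y)=\inf_{w\in\mathcal M}\int_0^1Y(\omega)w(\omega)\,d\omega\qquad\text{for all nondecreasing }Y\in L^q. \tag{4}$$

The functional $U$ is Lipschitz on $L^q$, and by separability we may take $\mathcal M$ countable. The measure is *spectral* if $\mathcal M$ can be taken to be a single density. This holds if and only if $\rho$ is additive on comonotone pairs. The measure $\lambda\mathbb E+(1-\lambda)\mathrm{CVaR}_\alpha$ of PP is spectral, with $w=\lambda+(1-\lambda)\alpha^{-1}\mathbf 1_{(0,\alpha)}$.

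Let $\mathcal L$ be the space of Borel functions on $I$ with at most linear growth. For $f\in\mathcal L$, put

$$Q_wf(p)=\delta\int_0^1f(F(p,\omega))w(\omega)\,d\omega,\qquad \underline Qf=\inf_{w\in\mathcal M}Q_wf,\qquad\overline Qf=\sup_{w\in\mathcal M}Q_wf.$$

By Hölder's inequality these operators map $\mathcal L$ into itself. They preserve order and send nondecreasing functions to nondecreasing functions.

Set $\underline D_k=0$ for $k<0$, $\underline D_0=h$, and

$$\underline D_k=h+\underline Q\Big(-h-\underline D_{k-1}^-+\underline Q^{\,n-1}\underline D_{k-n}^+\Big),\qquad k\ge1. \tag{5}$$

Define $\overline D_k$ in the same way using $\overline Q$. Neither sequence involves the state of the forest.

**Lemma 3.1** *For all $k\ge0$, $p\in I$, $X\in\mathbb R^n_+$ and $0\le c<c'\le x_n$,*

$$\underline D_k(p)\le\frac{H_k(p,X,c')-H_k(p,X,c)}{c'-c}\le\overline D_k(p).$$

### 3.3 Spectral risk measures

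When $\mathcal M=\{w\}$, we write $Q=Q_w$. We denote by $\mathbb E_w$ the expectation under which the $\omega_t$ are independent with density $w$. Put $D_k=0$ for $k<0$ and

$$D_k=h-\sum_{j=1}^{n-1}Q^jD_{k-j}^+,\qquad k\ge0. \tag{6}$$

The sum is the value of the opportunities lost while a plot regrows. Subtracting $QD_{k-1}$ and writing $g=h-Qh$, we obtain

$$D_k=g-QD_{k-1}^-+Q^nD_{k-n}^+,\qquad k\ge1. \tag{7}$$

**Theorem 3.1** *Let $\rho$ be spectral and let prices follow (2). The set of optimal harvests is $\{x_n\}$ if $D_k(p)>0$, it is $\{0\}$ if $D_k(p)<0$, and it is $[0,x_n]$ if $D_k(p)=0$. Moreover,*

$$W_k(p,X)=\sum_{j=0}^k\Big(\sum_{i=\max\{1,n-j\}}^{n}x_i\Big)\,Q^jD_{k-j}^+(p).$$

No affinity assumption is needed here, and the growth rate of prices is unrestricted.

**Remark 3.1** Reducing a monotone stopping problem to one worst-case law is an idea found in Riedel [2009] and, for multiple stopping, in Li [2019]. For one plot under a linear expectation, (7) is essentially the exercise premium identity of Ano [2026b, Lemma 3.3]. Ano also uses slope bounds to obtain a single boundary, as we do in part 1 of the next lemma. Lemma 3.1 extends that identity to interacting age classes and nonlinear risk measures.

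**Lemma 3.2** *Let $\rho$ be spectral, and suppose that $U[F(p,\cdot)]=ap+b$ with $0\le a<1/\delta$.*

1. *For $k\ge0$, all difference quotients of $D_k$ lie in $[1-\delta a,1]$, and $D_k$ has a unique zero $r_k\ge K$.*
2. *If $\sum_jQ^jh^+\in\mathcal L$, then $D_k$ converges to a function $D_\infty\in\mathcal L$. The limit satisfies part 1, and it satisfies (6) and (7) with every subscript equal to $\infty$. Furthermore,*

$$|D_k-D_\infty|\le\sum_{j>k}Q^jh^+,\qquad|r_k-r_\infty|\le\frac1{1-\delta a}\sum_{j>k}Q^jh^+(r_\infty). \tag{8}$$

## 4 Geometric Brownian Motion

Let $I=[0,\infty)$ and

$$F(p,\omega)=pA(\omega),\qquad a=U(A), \tag{9}$$

where $A\in L^q$ is positive and nondecreasing. GBM with drift $\mu$ and volatility $\sigma$ corresponds to $A=\exp(\mu-\sigma^2/2+\sigma\Phi^{-1})$. For $K=0$, PP show that the optimal decision does not depend on the price. With a positive cost it does.

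### 4.1 An explicit reservation price

Define

$$C_j=\delta^j\,\mathbb E_w\big(A(\omega_1)\cdots A(\omega_j)-1\big)^+.$$

This is the risk-adjusted value of an at-the-money call with maturity $j$.

**Theorem 4.1** *Let $\rho$ be spectral and let prices follow (9) with $\delta a<1$. It is optimal to cut everything available if $p\ge r_k$ and nothing if $p\le r_k$. The prices $r_k$ converge geometrically to*

$$r_\infty=K\exp\Big(\sum_{j=1}^\infty\frac{C_j-C_{jn}}{j}\Big). \tag{10}$$

For risk neutral GBM, for instance,

$$C_j=\delta^j\Big[e^{\mu j}\Phi\big((\mu/\sigma+\sigma/2)\sqrt j\big)-\Phi\big((\mu/\sigma-\sigma/2)\sqrt j\big)\Big].$$

Without the terms $C_{jn}$, formula (10) is the single-sale threshold of Darling, Liggett, and Taylor [1972], written by means of the identity of Spitzer [1956]. Replanting therefore lowers the threshold by exactly the factor $\exp(-\sum_jC_{jn}/j)$.

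### 4.2 Fast price growth

**Theorem 4.2** *Let $\rho$ be spectral and let prices follow (9) with $\delta a\ge1$. It is optimal to cut everything available when $n$ divides $k$ and $p\ge K$, and nothing otherwise.*

For $K=0$, Theorems 4.1 and 4.2 recover the greedy and accumulating policies of PP.

## 5 Ornstein-Uhlenbeck process

We now take $I=\mathbb R$ and consider autoregressive prices

$$F(p,\omega)=ap+\xi(\omega),\qquad0\le a<1/\delta,\qquad b=U(\xi), \tag{11}$$

where $\xi\in L^q$ is nondecreasing. Subtracting $K$ from the price preserves this form, so in Sections 5 and 6 we set $K=0$. The O-U process $dp=\eta(\bar p-p)dt+\sigma dB_t$, with $\eta,\sigma>0$, corresponds to

$$a=e^{-\eta},\qquad\xi=(1-a)\bar p+s\Phi^{-1},\qquad s=\sigma\sqrt{(1-a^2)/(2\eta)}. \tag{12}$$

Under $\mathrm{CVaR}_\alpha$ we then have $b=(1-a)\bar p-s\varphi(\Phi^{-1}(\alpha))/\alpha$.

### 5.1 The exact reservation price

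**Theorem 5.1** *Let $\rho$ be spectral and let prices follow (11), with $b$ of either sign. For each $k\ge0$, the function $D_k$ in (6) has a unique zero $r_k\ge0$. For every state with $x_n>0$:*

1. *the greedy decision is optimal if and only if $p\ge r_k$;*
2. *cutting nothing is optimal if and only if $p\le r_k$;*
3. *a partial harvest is optimal if and only if $p=r_k$.*

*The prices $r_k$ converge geometrically to a limit $r_\infty$.*

Here $g(p)=(1-\delta a)(p-p^\circ)$, so condition (1) tests only the first term of (7). The second term is the option to keep waiting after a low price. The third is the gain from having the next rotation ready earlier. The following result says which of them prevails.

**Theorem 5.2** *Let $\rho$ be spectral and let prices follow the O-U process (12).*

1. *If $1\le k<n$, then $r_k>p^\circ$.*
2. *If $n\le k\le\infty$, there is $\kappa_k\in[0,\infty)$, depending only on $k,n,a,\delta$ and $\rho$, such that*
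$$\operatorname{sign}(r_k-p^\circ)=\operatorname{sign}(\kappa_k-b/s).$$
*Moreover, $\kappa_\infty>0$.*

Thus, for $k\ge1$, condition (1) is sufficient exactly when $k\ge n$ and $b\ge\kappa_ks$. In particular, Theorem 5.1 and the first case of Theorem 6.1 in PP do not hold as stated. Their proof writes the coefficient of $c$ as a sum of terms affine in the current price, as it would be if later harvests did not react to later prices.

**Theorem 5.3** *Let $\rho$ be spectral.*

1. *If prices follow (11) with $a=1$, then*
$$r_\infty=\sum_{j=1}^\infty\frac{C_j-C_{jn}}j,\qquad\text{where now } C_j=\delta^j\,\mathbb E_w\big(\xi(\omega_1)+\dots+\xi(\omega_j)\big)^+.$$
2. *For the O-U process, fix $\bar p>0$, $\eta$, $\delta$ and $n$. There is $c_0>0$ such that, as $\sigma\to0$,*
$$r_\infty=\frac b{1-a}\left[1-\frac{(1-\delta)(1-\delta^na^n)}{(1-\delta^n)(1-\delta a)}\right]+O\big(e^{-c_0/\sigma^2}\big). \tag{13}$$

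### 5.2 Policy insights

The main term of (13) depends on the maturity age and is strictly below $p^\circ$. For $\delta=0.95$, $a=0.8$ and $n=20$, it is about $0.68\,b/(1-a)$, whereas $p^\circ$ is about $0.79\,b/(1-a)$. So even where (1) is sufficient, using it as a harvesting rule can delay the harvest too long.

The failure of (1) is not caused by negative prices. Take $\delta=4/5$ and $a=1/2$, and let $\xi$ equal $0$ with probability $1/3$ and $6$ with probability $2/3$. Positive prices then remain positive. Under $\mathrm{CVaR}_{2/3}$ both outcomes have weight $1/2$, so $b=3$ and $p^\circ=4$. Let $n=3$, $k=2$ and $p=4$. Cutting a unit of area yields $4$. If the owner waits, the next price is $8$ or $2$. By selling at $8$ and waiting again at $2$, she obtains

$$\tfrac45\Big(\tfrac12\cdot8+\tfrac12\cdot\tfrac45\cdot4\Big)=4.48.$$

Indeed, (7) gives $D_2(p)=0.72p-3.36$ on $(0,8)$, so $r_2=14/3$.

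Risk aversion can also raise the reservation price. With the same data but $n=2$, equation (6) gives $D_2(p)=0.88p-0.48$ on $(0,8)$, so $r_2=6/11$. Under the expectation it gives $D_2(p)=0.84p-16/75$, so $r_2=16/63<6/11$.

## 6 Extension to law invariant coherent risk measures

We now drop the assumption that $\rho$ is spectral. For prices (11), let $\hat r$ solve

$$\hat r=\delta\sup_{w\in\mathcal M}\int_0^1\max\{\hat r,\ a\hat r+\xi(\omega)\}\,w(\omega)\,d\omega. \tag{14}$$

The right side is Lipschitz in $\hat r$ with constant $\max\{\delta,\delta a\}<1$, so the solution exists and is unique. It is nonnegative because $\hat r\ge\delta\hat r$. For $a=0$ and the expectation, (14) is the classical search equation [McCall, 1970].

**Theorem 6.1** *Let $\rho$ be law invariant and coherent, and let prices follow (11). For $k\ge0$, the functions $\overline D_k$ and $\underline D_k$ have unique zeros $r_k^{\rm lo}$ and $r_k^{\rm hi}$, respectively, and*

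$$r_k^{\rm lo}\le r_k^{\rm hi}\le\hat r.$$

*In every state, the greedy decision is optimal if $p\ge r_k^{\rm hi}$, and cutting nothing is optimal if $p\le r_k^{\rm lo}$. If $\mathcal M$ is a singleton, both prices equal $r_k$.*

Hence $p\ge\hat r$ is sufficient for the greedy decision at every date, for every maturity age and either sign of $b$. For spectral measures, this is the one-period test of PP with $p(t+1)$ replaced by $\max\{p(t),p(t+1)\}$.

The bound $\hat r$ is sharp for spectral measures when $a=0$. In that case (7) gives $r_k=\delta\,\mathbb E_w\max\{r_{k-1},\xi\}$ for $1\le k<n$, and these iterates tend to $\hat r$ as $n>k\to\infty$.

The next result shows that the class of measures in Theorem 5.1 cannot be enlarged.

**Theorem 6.2** *For a law invariant coherent risk measure $\rho$, the following are equivalent.*

1. *The measure $\rho$ is spectral.*
2. *In every model (11) with $a,\delta\in(0,1)$, and for all $n,k,p$ and $X$, at least one of the harvests $0$ and $x_n$ is optimal.*

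*If $\rho$ is not spectral, statement 2 already fails with $n=k=2$, $X=(0,1)$, $p>0$ and a positive $\xi$ taking finitely many values.*

### 6.1 Examples

For $\mathrm{CVaR}_\alpha$ and O-U prices, put $z=(1-a)(p-\bar p)/s$ and $y=\min\{z,\Phi^{-1}(\alpha)\}$. Since $\int_{-\infty}^y(z-x)\varphi(x)dx=z\Phi(y)+\varphi(y)$, the condition $p\ge\hat r$ becomes

$$(1-\delta a)p-\delta b\ \ge\ \frac{\delta s}\alpha\big[z\Phi(y)+\varphi(y)\big]. \tag{15}$$

Condition (1) has zero on the right side. Now take $\alpha=1$ and $b=(1-a)\bar p$ in (15). The resulting condition is sufficient for *every* law invariant coherent measure, because $\int Yw\le\int Y$ when $Y$ is nondecreasing and $w$ is a nonincreasing density.

PP also consider the mean-deviation measure. In order one it is $\rho(Y)=\mathbb EY+\chi\,\mathbb E|Y-\mathbb EY|$, which is coherent for $0\le\chi\le1/2$ [Shapiro, Dentcheva, and Ruszczyński, 2009]. For this measure, partial harvests arise even with Gaussian shocks.

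**Proposition 6.1** *For the mean-deviation measure of order one with $0<\chi\le1/2$, there are an O-U process, a discount factor and a positive price at which, for $n=k=2$ and $X=(0,1)$, every optimal harvest lies strictly between $0$ and $1$.*

### 6.2 Summary of results

| Risk measure | Prices | Result |
|---|---|---|
| Spectral | Any model (2) | Optimal policy given by the sign of $D_k$ |
| Spectral | GBM, $\delta a<1$, $K\ge0$ | Reservation price, with limit (10) |
| Spectral | GBM, $\delta a\ge1$, $K\ge0$ | Cut when $n$ divides $k$ and $p\ge K$ |
| Spectral | (11), including O-U | Necessary and sufficient condition $p\ge r_k$ |
| Law invariant coherent | (11), including O-U | Sufficient conditions for cutting and for waiting |

Table 1: Results and their assumptions.

## 7 Conclusions

Under a spectral risk measure and O-U prices, one reservation price per date describes the optimal management of every forest. It may lie on either side of the one-period price $p^\circ$. Among law invariant coherent measures, only the spectral ones admit such a description in all autoregressive models.

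Two questions remain. At general volatility, we determine the O-U reservation price by a recursion and have no closed formula. For measures that are not spectral, we do not determine the optimal harvest between $r_k^{\rm lo}$ and $r_k^{\rm hi}$.

## Appendix

**Proof of Lemma 3.1.** Let $e_1,\dots,e_n$ be the unit vectors, put $e_0=e_n$, and let $d_j=e_j-e_{j-1}$. Adding $\varepsilon d_j$ to a state moves an area $\varepsilon$ one step forward in the cycle of ages.

Put $\underline\Lambda^j_{-1}=0$ and, for $k\ge0$,

$$\underline\Lambda_k^1=-h-\underline D_k^-+\underline Q\,\underline\Lambda^2_{k-1},\qquad\underline\Lambda_k^j=\underline Q\,\underline\Lambda_{k-1}^{j+1}\quad(2\le j<n),\qquad\underline\Lambda_k^n=\underline D_k^+.$$

Define $\overline\Lambda_k^j$ likewise. We have $\underline Q\,\underline\Lambda^2_{k-1}=\underline Q^{\,n-1}\underline D^+_{k-n+1}$. Hence (5) says that $\underline D_k=h+\underline Q\,\underline\Lambda^1_{k-1}$, and this also holds for $k=0$. The same is true with upper bars.

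We prove by induction that $W_k(\cdot,X)$ is a nondecreasing member of $\mathcal L$, and that

$$\varepsilon\underline\Lambda_k^j(p)\le W_k(p,X+\varepsilon d_j)-W_k(p,X)\le\varepsilon\overline\Lambda_k^j(p) \tag{16}$$

whenever $\varepsilon>0$ and both states are nonnegative. This is clear for $k=-1$. Assume it for $k-1$, fix $p$, and put

$$J(X)=\delta U[W_{k-1}(F(p,\cdot),X)].$$

By monotonicity and (4), $J(X)=\underline Q[W_{k-1}(\cdot,X)](p)$. For any $f_1,f_2\in\mathcal L$,

$$\underline Q(f_1-f_2)\le\underline Qf_1-\underline Qf_2\le\overline Q(f_1-f_2).$$

Therefore

$$\varepsilon\,\underline Q\,\underline\Lambda_{k-1}^j(p)\le J(X+\varepsilon d_j)-J(X)\le\varepsilon\,\overline Q\,\overline\Lambda^j_{k-1}(p). \tag{17}$$

Since $\Gamma(X,c+\varepsilon)=\Gamma(X,c)+\varepsilon d_1$, the case $j=1$ of (17) proves the inequality of the lemma at $k$. In particular, the maximum in (3) is attained. Monotonicity and linear growth of $W_k$ in $p$ follow from (3), because $0\le c\le x_n$.

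To prove (16) we use two elementary facts. If all difference quotients of a function $H$ on $[0,x]$ lie in $[l,u]$, and $0<\varepsilon\le x$, then

$$\max_{[0,x]}H-\max_{[0,x-\varepsilon]}H\in[\varepsilon l^+,\varepsilon u^+],\qquad\max_{[\varepsilon,x]}H-\max_{[0,x]}H\in[-\varepsilon l^-,-\varepsilon u^-]. \tag{18}$$

Write $\tilde X=X+\varepsilon d_j$. There are three cases.

(i) If $2\le j<n$, the two states have the same feasible harvests, and $\Gamma(\tilde X,c)=\Gamma(X,c)+\varepsilon d_{j+1}$. So (17) gives (16).

(ii) If $j=n$, then $\Gamma(\tilde X,c)=\Gamma(X,c)$ for $c\le x_n$. The only change is that the feasible interval grows to $[0,x_n+\varepsilon]$. The first part of (18), applied to $H_k(p,\tilde X,\cdot)$, gives (16).

(iii) If $j=1$, the feasible harvests at $\tilde X$ are the numbers $c-\varepsilon$ with $c\in[\varepsilon,x_n]$. Also $\Gamma(\tilde X,c-\varepsilon)=\Gamma(X,c)+\varepsilon d_2$. By (17),

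$$\varepsilon\big(-h+\underline Q\,\underline\Lambda^2_{k-1}\big)(p)\le W_k(p,\tilde X)-\max_{c\in[\varepsilon,x_n]}H_k(p,X,c)\le\varepsilon\big(-h+\overline Q\,\overline\Lambda^2_{k-1}\big)(p).$$

Adding the second part of (18) gives (16). ∎

**Proof of Theorem 3.1.** When $\mathcal M=\{w\}$, recursion (5) is (7), so $\underline D_k=\overline D_k=D_k$. By Lemma 3.1, $H_k$ is affine in $c$ with slope $D_k(p)$. This identifies the optimal harvests and gives

$$W_k(\cdot,X)=x_nD_k^++QW_{k-1}(\cdot,\Gamma(X,0)).$$

After $j$ periods without harvesting, the mature area is $\sum_{i\ge\max\{1,n-j\}}x_i$. Iterating gives the formula for $W_k$. ∎

**Proof of Lemma 3.2.** The function $g$ is affine with slope $1-\delta a$. By induction, the last two terms of (7), taken with their signs, are nondecreasing. So the difference quotients of $D_k$ are at least $1-\delta a$. By (6), $h-D_k$ is nonnegative and nondecreasing. So the quotients are at most $1$, and $D_k(K)\le0$. Part 1 follows.

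For part 2, put $u_k=\sum_{j\ge0}Q^jD^+_{k-j}$, which vanishes for $k<0$. For $k\ge0$,

$$D_k=h+Q^nu_{k-n}-Qu_{k-1},\qquad u_k=D_k^++Qu_{k-1}=\max\{h+Q^nu_{k-n},\,Qu_{k-1}\}.$$

Let $v_k=u_k-u_{k-1}$, so that $v_0=h^+$. For $k\ge1$, the function $v_k$ lies pointwise between $Q^nv_{k-n}$ and $Qv_{k-1}$. By induction, all three lie between $0$ and $Q^kh^+$. Consequently

$$|D_k-D_{k-1}|=|Q^nv_{k-n}-Qv_{k-1}|\le Q^kh^+.$$

This gives convergence and the first bound in (8). The slope bounds and the inequality $D_k\le h$ pass to the limit. Equations (6) and (7) do so by dominated convergence. Finally,

$$(1-\delta a)|r_k-r_\infty|\le|D_k(r_\infty)|=|D_k(r_\infty)-D_\infty(r_\infty)|.\qquad∎$$

**Proof of Theorem 4.1.** We have $Q^jh^+(p)\le(\delta a)^jp$. Theorem 3.1 and Lemma 3.2 therefore give everything except (10). If $K=0$, then $D_k(0)=0$ for all $k$, and (10) is trivial. Let $K>0$. We use a Wiener-Hopf factorization in the Banach algebra form of Wendel [1958].

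Regard $D=D_\infty$ and $h$ as functions of $x=\log p$, and put $x^*=\log r_\infty$. Let $\mathcal A$ be the commutative Banach algebra, under convolution, of signed measures $\nu$ on $\mathbb R$ with

$$\|\nu\|=\int\max\{1,e^y\}\,|\nu|(dy)<\infty.$$

It acts on Borel functions bounded by a multiple of $\max\{1,e^x\}$ through $(\nu f)(x)=\int f(x+y)\nu(dy)$. Products in $\mathcal A$ act by composition.

The operator $Q$ is the action of the measure $\pi$ equal to $\delta$ times the law of $\log A$ under $w$. Since $\|\pi^j\|\le\delta^j+(\delta a)^j$, the spectral radius of $\pi$ is below one. The power series of the logarithm then gives

$$L:=\sum_{j\ge1}\frac{\pi^j-\pi^{jn}}j\in\mathcal A,\qquad e^L=(1-\pi^n)(1-\pi)^{-1}=\sum_{j=0}^{n-1}\pi^j.$$

The stationary form of (6) thus reads $e^LD^+=h+D^-$. Let $L_+$ and $L_-$ be the restrictions of $L$ to $(0,\infty)$ and $(-\infty,0]$. Applying $e^{-L_+}$ yields

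$$e^{L_-}D^+=e^{-L_+}h+e^{-L_+}D^-.$$

Evaluate this at $x^*$. The measure $e^{L_-}$ is carried by $(-\infty,0]$ and $D^+$ vanishes on $(-\infty,x^*]$, so the left side is zero. The measure $e^{-L_+}$ is carried by $[0,\infty)$ and $D^-$ vanishes on $[x^*,\infty)$, so the last term is zero. Hence

$$(e^{-L_+}h)(x^*)=0. \tag{19}$$

The maps $\nu\mapsto\nu(\mathbb R)$ and $\nu\mapsto\int e^y\nu(dy)$ are continuous and multiplicative on $\mathcal A$. As $h(x)=e^x-K$, equation (19) becomes

$$r_\infty\exp\Big(-\int e^yL_+(dy)\Big)=K\exp\big(-L_+(\mathbb R)\big).$$

Finally, $\int(e^y-1)L_+(dy)=\sum_j(C_j-C_{jn})/j$. ∎

**Proof of Theorem 4.2.** Here $g(p)=(1-\delta a)p-(1-\delta)K\le0$. We show by induction on $k\ge0$ that $D_k=h$ when $n$ divides $k$, and that $D_k\le0$ otherwise. In the first case, every term of the sum in (6) vanishes. In the second, $D^+_{k-n}=0$, so (7) gives $D_k\le g$. Theorem 3.1 completes the proof. ∎

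**Proof of Theorem 5.1.** For prices (11), we have $U[F(p,\cdot)]=ap+b$ and

$$Q^jh^+(p)\le(\delta a)^j|p|+j\max\{\delta,\delta a\}^j\,\mathbb E_w|\xi|. \tag{20}$$

So both parts of Lemma 3.2 apply, and the bound (8) decays geometrically. Since $D_k(p)$ has the sign of $p-r_k$, Theorem 3.1 gives the three equivalences. ∎

**Proof of Theorem 5.2.** Put $Z=\Phi^{-1}-U(\Phi^{-1})$, so that $\xi=b+sZ$. Under $w$, the variable $Z$ has mean zero and no atoms. It is unbounded below, because a nonincreasing density is positive near $0$.

Let $G_k(y)=D_k(p^\circ+y)$. Then $r_k-p^\circ$ has the sign of $-G_k(0)$. The shifted price evolves by

$$y_0=y,\qquad y_{j+1}=ay_j+\frac{(1-\delta)b}{1-\delta a}+sZ(\omega_{j+1}).$$

We have $G_0(y)=y+p^\circ$. For $1\le k\le\infty$, equation (7) becomes

$$G_k(y)=(1-\delta a)y+\delta\,\mathbb E_w\min\{G_{k-1}(y_1),0\}+\delta^n\,\mathbb E_w\max\{G_{k-n}(y_n),0\}. \tag{21}$$

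The event $\{G_{k-1}(y_1)<0\}$ has positive probability, since $Z$ is unbounded below. If $1\le k<n$, the last term of (21) vanishes, so $G_k(0)<0$. This proves part 1.

For part 2, multiplying $(y,b,s)$ by a positive number multiplies $G_k$ by that number. We may therefore set $s=1$ and vary $b$. We establish four properties of $G_k(0)$.

*It is strictly increasing in $b$.* By (21) and induction, each $G_j$ is nondecreasing in $b$, and so is $G_\infty$. Raising $b$ strictly raises $y_1$, and $G_{k-1}$ is strictly increasing in its argument. So the minimum in (21) strictly increases on the event $\{G_{k-1}(y_1)<0\}$.

*It is continuous in $b$.* For finite $k$, induction shows that $G_k$ is Lipschitz in $(y,b)$. By (8) and (20), $G_k(0)\to G_\infty(0)$ uniformly for $b$ in bounded sets.

*It tends to $+\infty$ with $b$.* For $b\ge0$, the middle term of (21) is at least its value at $b=0$. In the last term, bound $G_{k-n}$ below by the same function for $b=0$. That function increases to $+\infty$ because $k\ge n$. As $y_n$ increases to $+\infty$ with $b$, monotone convergence applies.

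*It is nonpositive at $b=0$.* There $p^\circ=0$, and $G_k(0)=D_k(0)\le h(0)=0$.

Hence $b\mapsto G_k(0)$ has a unique zero $\kappa_k\ge0$, which gives the sign formula. Suppose that $\kappa_\infty=0$. At $b=0$ we would have $r_\infty=0$. Since $Z>0$ with positive probability, (6) would give $0=D_\infty(0)\le-QD_\infty^+(0)<0$, a contradiction. ∎

**Proof of Theorem 5.3.** For part 1, repeat the factorization in the proof of Theorem 4.1 with $x=p$. Use the weight $1+|y|$, and let $\pi$ be $\delta$ times the law of $\xi$ under $w$. Then $\|\pi^j\|\le\delta^j(1+j\,\mathbb E_w|\xi|)$, and (19) holds with $h(x)=x$. The measure $e^{-L_+}$ has mass $M=e^{-L_+(\mathbb R)}>0$. By the exponential series, its first moment is $-M\int yL_+(dy)$. So (19) gives $r_\infty=\int yL_+(dy)$, which is the stated series.

For part 2 we use the bound $r_\infty\le\hat r$ of Theorem 6.1, whose proof below is independent of this one. Write $r=r_\infty$, $D=D_\infty$ and $\theta=b/(1-a)$. As $\sigma\to0$ we have $\theta\to\bar p>0$, so

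$$\theta-p^\circ=\theta\,\frac{1-\delta}{1-\delta a}$$

stays bounded away from zero. Put $\tilde p=(p^\circ+\theta)/2$. Since $\tilde p\le a\tilde p+b$, for small $\sigma$ we have

$$\delta\,\mathbb E_w\max\{\tilde p,a\tilde p+\xi\}\le\delta(a\tilde p+b)+\delta s\,\mathbb E_wZ^+\le\tilde p.$$

Therefore $r\le\hat r\le\tilde p$. In particular, $m:=(1-a)(\theta-r)$ is bounded below by a positive constant.

The stationary form of (7) can be written $D=g+(Q^n-Q)D^-+Q^nD$. Since $D\in\mathcal L$ and $a,\delta<1$, iteration gives

$$D=\sum_{j\ge0}Q^{jn}g+\sum_{j\ge0}\big(Q^{jn+n}-Q^{jn+1}\big)D^-. \tag{22}$$

Now $g(p)=(1-\delta a)(p-\theta)+(1-\delta)\theta$. So the first sum equals

$$\frac{1-\delta a}{1-\delta^na^n}(p-\theta)+\frac{1-\delta}{1-\delta^n}\theta=\frac{1-\delta a}{1-\delta^na^n}(p-r^*),$$

where $r^*$ is the main term of (13).

By Lemma 3.2, $D^-(p)\le(p-r)^-$. Starting from $p(0)=r$,

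$$p(j)-r=\sum_{i=0}^{j-1}a^i\big(m+sZ(\omega_{j-i})\big).$$

Hence $Q^jD^-(r)\le\delta^j(1-a)^{-1}\,\mathbb E_w(m+sZ)^-$. Evaluating (22) at $r$ gives

$$|r-r^*|\le\frac{\delta\ \mathbb E_w(m+sZ)^-}{(1-\delta a)(1-\delta)(1-a)}.$$

By Hölder's inequality, the numerator is at most a constant times $\|(m+sZ)^-\|_q$. Under Lebesgue measure, $Z$ is a fixed normal variable. As $m$ is bounded away from zero, the Gaussian tail bound makes this norm $O(e^{-c_0/\sigma^2})$. ∎

**Proof of Theorem 6.1.** By induction, $\underline D_k$ is Lipschitz. For $k\ge1$, rewrite (5) as

$$\underline D_k=\inf_{w\in\mathcal M}\Big\{(h-Q_wh)+Q_w\big(-\underline D^-_{k-1}+\underline Q^{\,n-1}\underline D^+_{k-n}\big)\Big\}.$$

For each $w$, the first term is affine with slope $1-\delta a$. The second is nondecreasing by induction. So all difference quotients of $\underline D_k$ are at least $1-\delta a$, and $\underline D_k$ has a unique zero. The same argument applies to $\overline D_k$. Lemma 3.1 gives the statements about optimal harvests. It also gives $\underline D_k\le\overline D_k$, and hence $r_k^{\rm lo}\le r_k^{\rm hi}$. For a singleton $\mathcal M$, both functions equal $D_k$.

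We next show by induction that $\underline D_k(p)\ge\min\{p-\hat r,0\}$. This holds for $k=0$ because $\hat r\ge0$. Assume it for $k-1$. Dropping the nonnegative last term in (5), we get

$$\underline D_k(p)\ge p-\overline Q\big[\max\{\cdot,\hat r\}\big](p).$$

For $p\le\hat r$, monotonicity and (14) show that the subtracted term is at most $\hat r$. So $\underline D_k(p)\ge p-\hat r$. For $p\ge\hat r$, we have $\underline D_k(p)\ge\underline D_k(\hat r)\ge0$. This completes the induction and shows that $r_k^{\rm hi}\le\hat r$. ∎

**Proof of Theorem 6.2.** Statement 1 implies statement 2 by Theorem 3.1. Suppose that $\rho$ is not spectral. For $Y\in L^q$ and $\lambda\ge0$, put $\psi_Y(\lambda)=U(Y+\lambda Y^+)$. This function is concave and nondecreasing, and $\psi_Y(\lambda)/\lambda\to U(Y^+)$ as $\lambda\to\infty$. If it is affine, then

$$U(Y+\lambda Y^+)=U(Y)+\lambda U(Y^+)\qquad\text{for all }\lambda\ge0. \tag{23}$$

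*Step 1: $\psi_Y$ is not affine for some nondecreasing step function $Y$.* Suppose otherwise. Given such a $Y$ and $\varepsilon\in(0,1)$, apply (23) to $\min\{Y,0\}+\varepsilon Y^+$ with $\lambda=(1-\varepsilon)/\varepsilon$. Letting $\varepsilon\to0$ gives $U(Y)=U(\min\{Y,0\})+U(Y^+)$. By translation,

$$U(Y)=U(\min\{Y,y\})+U((Y-y)^+)\qquad\text{for all }y.$$

Removing the top layer repeatedly, we obtain

$$U\Big(y_0+\sum_i\lambda_i\mathbf 1_{(t_i,1)}\Big)=y_0+\sum_i\lambda_iU(\mathbf 1_{(t_i,1)})$$

for all finite sums with $\lambda_i\ge0$. So $U$ is additive on nondecreasing step functions. By continuity it is additive on all nondecreasing members of $L^q$. By law invariance it is additive on comonotone pairs. Then $\rho$ is spectral, a contradiction.

*Step 2: construction of the model.* Take $Y$ from Step 1 and write $\psi=\psi_Y$. Choose $\ell>1$ such that $\psi$ is not affine on $[0,\ell]$, and put

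$$\gamma=\frac{\psi(\ell)-\psi(0)}\ell>0,\qquad\beta=\frac1{1+\ell}.$$

The concave function $\psi(\lambda)-\gamma\lambda$ has equal values at $0$ and $\ell$, and is strictly larger in between. For a large number $P$, define

$$\xi=P+Y-\beta(1-\beta)\gamma,\qquad b=U(\xi),\qquad\delta=\frac{(1-\beta)P}b,\qquad a=\frac\beta\delta,\qquad p=\delta(1-\beta)\gamma.$$

As $P\to\infty$, we have $\delta\to1-\beta$ and $a\to1/\ell$. So for large $P$, both $a$ and $\delta$ lie in $(0,1)$, and $p$ and $\xi$ are positive. The next price is $ap+\xi=P+Y$.

Let $n=2$ and $x_1+x_2=1$. All prices reached are positive, so $W_0(p',X)=x_2p'$. For each value $y$ of $Y$, we have $\delta(a(P+y)+b)=P+\beta y$. Hence

$$W_1(P+y,X)=\max_{0\le c\le x_2}\big\{(P+y)c+(P+\beta y)(1-c)\big\}=P+\beta\,(y+\ell x_2y^+).$$

Starting from $X=(0,1)$, the harvest $c$ leads to the state $(c,1-c)$. Put $\lambda=(1-c)\ell$ and note that $p=\delta\beta\ell\gamma$. Then

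$$H_2(p,X,c)=pc+\delta P+\delta\beta\psi(\lambda)=\delta P+\delta\beta\ell\gamma+\delta\beta\big[\psi(\lambda)-\gamma\lambda\big]. \tag{24}$$

Every $c\in(0,1)$ is therefore strictly better than both $c=0$ and $c=1$. ∎

**Proof of Proposition 6.1.** Here $U(Y)=\mathbb EY-\chi\,\mathbb E|Y-\mathbb EY|$. Take $Y=\Phi^{-1}$. The centered variables $Y$ and $Y^+-\mathbb EY^+$ have opposite signs on $\{0<Y<\mathbb EY^+\}$. The triangle inequality is thus strict, and $U(Y+Y^+)>U(Y)+U(Y^+)$. So (23) fails and $\psi_Y$ is not affine.

Use this $Y$ in Step 2 of the preceding proof. The shock $\xi$ is normal, so the model has the form (12). The only difference is that the final price may be negative, so that $W_0(p',X)=x_2(p')^+$. Applying the Lipschitz property of $U$ twice, the error in (24) is at most a constant times

$$\big\|\big(a(P+Y(\omega))+\xi(\omega')\big)^-\big\|_{L^q((0,1)^2)},$$

uniformly in $c$. This tends to zero as $P\to\infty$. In (24), the advantage of $c=1/2$ over both endpoints tends to a positive limit. For large $P$, neither endpoint is optimal. ∎

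## References

L.H.R. Alvarez and E. Koskela. Does risk aversion accelerate optimal forest rotation under uncertainty? *Journal of Forest Economics*, 12(3):171–184, 2006.

K. Ano. Multiple stopping and exercise boundaries for American put options. arXiv:2610.30637, 2026a.

K. Ano. Multiple stopping problems for one-dimensional Itô diffusions. arXiv:2612.43134, 2026b.

P. Artzner, F. Delbaen, J.M. Eber, and D. Heath. Coherent measures of risk. *Mathematical Finance*, 9(3):203–228, 1999.

R. Brazee and R. Mendelsohn. Timber harvesting with fluctuating prices. *Forest Science*, 34(2):359–372, 1988.

R. Carmona and S. Dayanik. Optimal multiple stopping of linear diffusions. *Mathematics of Operations Research*, 33(2):446–460, 2008.

R. Carmona and N. Touzi. Optimal multiple stopping and valuation of swing options. *Mathematical Finance*, 18(2):239–268, 2008.

S. Christensen and J. Lempa. Resolvent-techniques for multiple exercise problems. *Applied Mathematics & Optimization*, 71(1), 2015.

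D.A. Darling, T. Liggett, and H.M. Taylor. Optimal stopping for partial sums. *Annals of Mathematical Statistics*, 43(4):1363–1368, 1972.

S. Kusuoka. On law invariant coherent risk measures. *Advances in Mathematical Economics*, 3:83–95, 2001.

T. Leung, K. Yamazaki, and H. Zhang. Optimal multiple stopping with negative discount rate and random refraction times under Lévy models. arXiv:1505.07313, 2015.

H. Li. Optimal multiple stopping problems under g-expectation. arXiv:1912.07843, 2019.

J.J. McCall. Economics of information and job search. *Quarterly Journal of Economics*, 84(1):113–126, 1970.

B.K. Pagnoncelli and A. Piazza. The optimal harvesting problem under risk aversion. *Optimization Online*, April 2012.

B.K. Pagnoncelli and A. Piazza. The optimal harvesting problem under price uncertainty: the risk averse case. *Annals of Operations Research*, 258:479–502, 2017.

A. Piazza and B.K. Pagnoncelli. The optimal harvesting problem under price uncertainty. *Annals of Operations Research*, 217:425–445, 2014.

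F. Riedel. Optimal stopping with multiple priors. *Econometrica*, 77(3):857–908, 2009.

A. Shapiro. On Kusuoka representation of law invariant risk measures. *Mathematics of Operations Research*, 38(1):142–152, 2013.

A. Shapiro, D. Dentcheva, and A. Ruszczyński. *Lectures on Stochastic Programming: Modeling and Theory*. SIAM, Philadelphia, 2009.

F. Spitzer. A combinatorial lemma and its application to probability theory. *Transactions of the American Mathematical Society*, 82:323–339, 1956.

J.G. Wendel. Spitzer's formula: a short proof. *Proceedings of the American Mathematical Society*, 9:905–908, 1958.
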